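# A Limit Law for Exact Stochastically Constrained Simulation Optimization on Randomly Placed Integer Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagaraj and Pasupathy showed that the error probability of cgR-SPLINE decays sub-exponentially on each fixed finite problem with stochastic constraints. We determine how large the budget must be before any algorithm can succeed. Our setting is a $C^3$, possibly nonconvex problem in $d$ variables. Its continuous solution is unique, nondegenerate and interior to the domain, and all $c$ constraints are active there, where $1\le c<d$. The problem is restricted to a lattice of spacing $1/n$ in uniformly random position, and is observed in Gaussian noise of known standard deviation $\sigma\ge 1/n$. We prove four results as $n\to\infty$.

(i) With budget $s\sigma^2n^{4d/(d+c)}$, the best probability of returning the exact solution, in the local minimax sense, tends to a limit $\Psi(s)$ defined by an integer program on a random lattice. An algorithm that does not know the functions attains this limit.

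(ii) $\Psi(s)\to0$ as $s\to0$, and the limiting error $1-\Psi(s)$ is asymptotic to a positive multiple of $s^{-1/2}$ as $s\to\infty$.

(iii) If only the objective is noisy, a polynomially smaller budget suffices.

(iv) For fixed $\sigma$, the relaxed sample-path problems of cgR-SPLINE, with sample size $m\to\infty$ and tolerance of order $m^{-\delta}$, $0<\delta<1/2$, miss the solution with probability tending to one whenever $m=o(n^{2d/((d+c)\delta)})$.

*Key words:* stochastic constraints; integer-ordered simulation optimization; lower bounds; random lattices

## 1. INTRODUCTION

We study the exact solution of integer-ordered simulation optimization problems in which each variable takes many values. Let $f_0,\dots,f_c$ be smooth functions on the closed unit ball $\mathbb B\subset\mathbb R^d$, with $1\le c<d$. Place the integer lattice in $\mathbb R^d$ by the map $z(x)=R(x+\xi)/n$, where the rotation $R\in SO(d)$ and the shift $\xi\in[0,1)^d$ are independent and uniform. Put
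$$\tau=n^{-2d/(d+c)}.$$
For $\theta\in\mathbb R^c$, consider
$$\begin{aligned}P_n(\theta):\ \text{minimize }&g(x)=f_0(z(x))\\ \text{subject to }&h_i(x)=f_i(z(x))-\tau\theta_i\le0,\quad i=1,\dots,c,\\ &x\in\mathbb X_n=\{x\in\mathbb Z^d:z(x)\in\mathbb B\}.\end{aligned}$$
An algorithm makes at most $w$ simulation calls at adaptively chosen points, each giving a noisy value of $(g,h)$, and then returns a point. We write $\mathrm{PCS}_n(\theta)$ for the probability that this point solves $P_n(\theta)$. The probability is over the position $(R,\xi)$, the noise, and the algorithm's own randomization.

**Remark 1.** The random position models a problem with no arithmetic relation to the coordinate axes. Our results do not apply to a prescribed position. In particular, they do not cover the unit-cost examples of Nagaraj and Pasupathy.

**Remark 2.** No lower bound can hold for a single problem, because an algorithm could have the answer built in. The unknown offset $\theta$ rules this out. For bounded $\theta$, it moves the constraints by much less than one lattice step.

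### 1.1. Questions Considered

The analysis of cgR-SPLINE by Nagaraj and Pasupathy rests on a gap: every infeasible point violates some constraint by at least $h_*>0$. On a finite domain this gap always exists. Its size, however, decides when the asymptotic rates take effect.

Take $f_0(z)=-z_1$ and $f_1(z)=|z|^2-1/4$. Neighboring lattice points differ in constraint value by about $1/n$, which suggests that $\sigma^2n^2$ calls should suffice. But the feasible points within $t$ of the continuous optimal value form a cap of volume of order $t^{(d+1)/2}$. Such a cap typically contains a lattice point once $t^{(d+1)/2}\approx n^{-d}$, that is, once $t\approx\tau$. The lattice solution and its best infeasible rival should therefore both lie within about $\tau$ of the boundary, and $\tau\ll1/n$. This heuristic raises three questions.

Q.1 What budget does an arbitrary algorithm need to find the exact solution?

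Q.2 What is the best success probability at that budget, and can it be attained without knowing the functions?

Q.3 What does constraint relaxation cost at this scale?

## 2. COMPETING METHODS

Large-deviation analyses of discrete simulation optimization fix the problem and let the budget grow. Examples are Kleywegt et al. (2001) with known constraints, and Hunter and Pasupathy (2013) with stochastic constraints that are not binding. Nagaraj and Pasupathy allow binding constraints and obtain sub-exponential rates. In each case the constants depend on the gaps of the problem.

Dependence on problem size has been studied when the feasible set is known. Zhang et al. (2020) treat convex objectives on large lattices, given an optimality tolerance or an indifference zone. Cheng et al. (2026) show that integrality can raise the sample complexity of smooth strongly convex optimization from order $1/\epsilon$ to order $1/\epsilon^2$. Beier and Vöcking (2006) bound the distances from a perturbed linear constraint to the solution of a binary program and to its better infeasible rivals. Those two distances are also what matter here. We know of no earlier result that gives the exponent $4d/(d+c)$, or a limit law for the best success probability.

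Several of our tools are established ones. The cap-volume scale appears in the work of Bárány and Larman (1998) on the integer hull of a ball. Rescaling a thin region so that a fixed lattice becomes a random one follows Elkies and McMullen (2004) and Marklof and Strömbergsson (2010). The form of the lower bound is that of Hájek and Le Cam; see van der Vaart (1998). Using extra smoothness to widen a finite-difference stencil is standard in stochastic approximation (Polyak and Tsybakov 1990).

## 3. SUMMARY

After an anisotropic change of scale, $P_n(\theta)$ converges to an integer program on a random lattice. At the critical budget, everything about that program can be learned at negligible cost except the $c$ constraint levels. What remains is a Gaussian location problem, which can be solved exactly.

### 3.1. Overview of Main Results

All results hold under Assumptions 1–3 of Section 6, with $d$ and the functions $f_i$ fixed and $n\to\infty$.

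Theorem 1 bounds the success probability of every algorithm, averaged over $\theta$ in a large cube, essentially by $\Psi(s)$. Theorem 2 shows that one algorithm attains $\Psi(s)$ at every $\theta$, and that a polynomially smaller budget suffices when the constraints are known. Theorem 3 gives the behavior of $\Psi$ at zero and at infinity.

Together they answer Q.1 and Q.2: the critical budget is $\sigma^2n^{4d/(d+c)}$. With one constraint, the exponent of $n$ is $8/3$ for $d=2$, is $3$ for $d=3$, and tends to $4$ as $d$ grows. Each additional active constraint lowers the exponent. Theorem 4 answers Q.3.

## 4. NOTATION AND CONVENTION

(i) Vector inequalities are componentwise. (ii) $|\cdot|$ denotes Euclidean norm or volume. (iii) $Z$ and $Z'$ are independent standard normal vectors in $\mathbb R^c$, independent of all lattices. (iv) Constants may depend on $d$, the $f_i$ and $\theta$, but not on $n$ or the position. (v) $\mathcal L_0$ is a lattice of covolume one drawn from the invariant probability measure on $SL_d(\mathbb R)/SL_d(\mathbb Z)$. (vi) $\mathcal L$ is $\mathcal L_0$ translated by a uniform point of $\mathbb R^d/\mathcal L_0$. Its law is translation invariant.

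We use two published results.

**Fact 1** (Eskin and McMullen 1993, Theorem 1.2, for the subgroup $SO(d)$). If $A_n\in SL_d(\mathbb R)$ and $\|A_n\|\to\infty$, then $A_nR\mathbb Z^d$ converges in distribution to $\mathcal L_0$.

**Fact 2** (Athreya and Margulis 2009, Theorem 2.2). For $d\ge2$ there is a constant $C_d$ such that $\Pr\{\mathcal L_0\cap A=\emptyset\}\le C_d/|A|$ for every measurable $A\subset\mathbb R^d\setminus\{0\}$ of positive volume.

## 5. LFL OVERVIEW AND LISTING

The algorithm LFL (locate, fit, level) uses only $d,c,n,\sigma,w$ and $\mathbb X_n$. It locates the continuous solution and fits local polynomials around it. It then spends almost the whole budget at a single point, to calibrate the constraint levels.

Distances below are measured in $z$-coordinates, so they are lattice distances divided by $n$. Set
$$a=\frac1{10d^2},\qquad J=4d^2,\qquad \rho_j=\tau^{ja},\qquad r=\rho_J=\tau^{2/5}.$$

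**Algorithm LFL**

1. *Locate.* For $j=0,\dots,J-1$, do the following.
   - Take the points of $\mathbb X_n$ whose coordinates are multiples of $\lceil n\rho_{j+2}\rceil$. If $j\ge1$, keep only those within distance $\rho_j$ of $\hat z_j$.
   - Simulate each $\lceil\sigma^2\rho_{J+1}^{-4}\log^2n\rceil$ times. Interpolate the sample means multilinearly on each grid cube whose corners were all simulated.
   - Let $\hat z_{j+1}$ minimize the interpolated objective, subject to the interpolated constraints being at most $\rho_{j+2}^2\log n$.
2. *Fit.* Let $x_0$ be a lattice point nearest to $\hat z_J$, and let $k=\lceil nr\rceil$. Simulate each point of $x_0+k\{-1,0,1\}^d$ exactly $\lceil\sigma^2\tau^{a-2}\rceil$ times. Interpolate the means by polynomials $\hat g,\hat h$ of degree at most two in each variable. Put $\mathcal Q=x_0+k[-1,1]^d$.
3. *Level.* Spend the remaining $w'$ calls at $x_0$, and let $\bar Y$ be the mean of the constraint outputs. Put $\tilde h=\hat h-\hat h(x_0)+\bar Y$.
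4. *Select.* For $e\in\mathbb R^c$, let $x(e)$ minimize $\hat g$ over the lattice points of $\mathcal Q$ with $\tilde h\le e$. Return the most probable value of $x(\sigma Z'/\sqrt{w'})$, given the data.

Ties are broken by a fixed rule. If a step cannot be carried out, LFL returns an arbitrary point. Only simulation calls are counted as cost.

## 6. MAIN RESULTS

The following assumptions hold throughout.

**Assumption 1.** *We have $1\le c<d$, and $f_0,\dots,f_c$ are $C^3$ on a neighborhood of $\mathbb B$. The function $f_0$ has a unique minimizer $z^*$ on $\{z\in\mathbb B:f_1(z),\dots,f_c(z)\le0\}$, and $|z^*|<1$.*

**Assumption 2.** *At $z^*$, the functions $f_1,\dots,f_c$ vanish and have linearly independent gradients, and $\nabla f_0+\sum_i\lambda_i\nabla f_i=0$ with every $\lambda_i>0$. The Hessian of $f_0+\sum_i\lambda_if_i$ is positive definite on the orthogonal complement of those gradients.*

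**Assumption 3.** *A call at $x$ returns $(g(x),h(x))$ plus an independent $\mathcal N(0,\sigma^2I_{c+1})$ vector. The value $\sigma\ge1/n$ is known and may depend on $n$.*

Assumption 2 is the usual nondegeneracy condition of nonlinear programming. Convexity is not assumed.

We now define the limit problem. Choose a $d\times c$ matrix $U$ with $\nabla f_i(z^*)^\top Uy=y_i$ for $i=1,\dots,c$. Choose a matrix $V$ whose $d-c$ columns span the complement in Assumption 2, scaled so that $\det[U\ V]=1$. Put $q_i(\zeta)=\frac12\zeta^\top V^\top\nabla^2f_i(z^*)V\zeta$. For $p=(y,\zeta)\in\mathbb R^c\times\mathbb R^{d-c}$, define
$$G(p)=-\lambda\cdot y+q_0(\zeta),\qquad H_i(p)=y_i+q_i(\zeta),\qquad N(p)=|y|+|\zeta|^2.$$
Then $G+\lambda\cdot H=Q(\zeta)$, where $Q=q_0+\sum_i\lambda_iq_i$ is positive definite.

Let $p^*(\theta)$ minimize $G$ over $\{p\in\mathcal L:H(p)\le\theta\}$. The *cells* $\mathcal C_p=\{\theta:p^*(\theta)=p\}$ partition $\mathbb R^c$. Our limit function is
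$$\boxed{\ \Psi(s)=\mathrm E\Big[\max_{p\in\mathcal L}\Pr\{Z/\sqrt s\in\mathcal C_p\mid\mathcal L\}\Big].\ }\tag{1}$$

To compare $P_n(\theta)$ with the limit problem, put
$$z_n(p)=z^*+\tau Uy+\sqrt\tau\,V\zeta,\qquad G_n(p)=\frac{f_0(z_n(p))-f_0(z^*)}{\tau},\qquad H_{n,i}(p)=\frac{f_i(z_n(p))}{\tau}.$$
Let $\mathcal L_n=z_n^{-1}(z(\mathbb Z^d))$. Then $P_n(\theta)$ minimizes $G_n$ subject to $H_n\le\theta$, over the points of $\mathcal L_n$ that $z_n$ maps into $\mathbb B$. The next three lemmas are proved in the Appendix.

**Lemma 1.** *There are constants $\gamma,C>0$ such that, whenever $z_n(p)\in\mathbb B$,*
$$|G_n(p)-G(p)|+|H_n(p)-H(p)|\le C\sqrt\tau\,N(p)^{3/2},\tag{2}$$
$$\max\{G_n(p),H_{n,1}(p),\dots,H_{n,c}(p)\}\ge\gamma N(p),\qquad |z_n(p)-z^*|^2\le C\tau N(p).\tag{3}$$

**Lemma 2.** *Almost surely, the following hold.*

*(i) $G$ is one-to-one on $\mathcal L$, and $p^*(\theta)$ exists for every $\theta$.*

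*(ii) There is $u=u(\mathcal L)<\infty$ such that every cell lies in a translate of $\{t\in\mathbb R^c:t\ge0,\ \lambda\cdot t\le u\}$.*

*(iii) Finitely many hyperplanes $\{\theta_i=H_i(p)\}$ cut any bounded box into smaller boxes, on whose interiors $p^*$ is constant.*

*Moreover, the law of the partition into cells is translation invariant.*

Call $\theta$ *regular* if $\theta_i\ne H_i(p)$ for all $i$ and all $p\in\mathcal L$. For each $\mathcal L$, almost every $\theta$ is regular. Each fixed $\theta$ is regular almost surely, because of the uniform translation.

**Lemma 3.** *The positions for different $n$ can be coupled with $\mathcal L$ so that, almost surely, $\mathcal L_n=M_n(\mathbb Z^d+\eta_n)$ and $\mathcal L=M(\mathbb Z^d+\eta)$ with $M_n\to M$ and $\eta_n\to\eta$. For $p=M(k+\eta)$, write $p_n=M_n(k+\eta_n)$. Almost every realization has the following property.*

*Let $\mathcal S_n\subseteq\mathcal L_n\cap z_n^{-1}(\mathbb B)$, and suppose that for each $p\in\mathcal L$ we have $p_n\in\mathcal S_n$ for all large $n$. Let $\tilde G_n,\tilde H_n$ satisfy*
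$$|\tilde G_n-G_n|+|\tilde H_n-H_n|\le\beta_n(1+\sqrt N)\quad\text{on }\mathcal S_n,\qquad\beta_n\to0.\tag{4}$$
*If $\theta_n\to\theta$ and $\theta$ is regular, then for all large $n$ the point $p^*(\theta)_n$ is the unique minimizer of $\tilde G_n$ over $\{q\in\mathcal S_n:\tilde H_n(q)\le\theta_n\}$.*

Lemma 3 applies in particular to $P_n(\theta)$ itself. Hence the constraint slacks of its solution, divided by $\tau$, converge in distribution to a strictly positive random vector. This makes the heuristic of Section 1.1 precise.

In the proofs below we use this coupling, and we write
$$v=s^{-1/2},\qquad \pi_X(p)=\Pr\{X+vZ'\in\mathcal C_p\mid\mathcal L\},\qquad \psi(X)=\max_p\pi_X(p).$$
By translation invariance, $\mathrm E\psi(X)=\Psi(s)$ for every fixed $X\in\mathbb R^c$.

### 6.1. The Lower Bound

**Theorem 1.** *Let Assumptions 1–3 hold, let $0<s<\infty$, and let $B=[-L,L]^c$. Consider any algorithms whose budgets satisfy $\limsup_n w\tau^2/\sigma^2\le s$. They may know $f_0,\dots,f_c$, the position and $L$, but not $\theta$. Then*
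$$\limsup_{n\to\infty}\frac1{|B|}\int_B\mathrm{PCS}_n(\theta)\,d\theta\le\Psi(s)+\frac{c}{2L\sqrt s}.$$

*Proof.* By adding unused calls, we may assume that exactly $w$ calls are made and that $w\tau^2/\sigma^2\to s$.

Condition on the position, and subtract the known values $f_i(z(x))$ from each output. Wherever the algorithm samples, the residuals are independent $\mathcal N((0,-\tau\theta),\sigma^2I)$ vectors. By sufficiency, the returned point is a randomized function of one observation $X\sim\mathcal N(\theta,v_n^2I)$, where $v_n=\sigma/(\tau\sqrt w)\to v$.

Let $\varphi_n$ and $\varphi$ be the densities of $v_nZ$ and $vZ$. The conditional average success probability is at most
$$\frac1{|B|}\int_{\mathbb R^c}\max_x\int_B\mathbf 1\{x\text{ solves }P_n(\theta)\}\,\varphi_n(X-\theta)\,d\theta\,dX.\tag{5}$$
Let $E_n$ be the set of $\theta\in B$ for which $p^*(\theta)_n$ is not the unique solution of $P_n(\theta)$. Lemma 3 gives $|E_n|\to0$ almost surely. The quantity (5) is at most
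$$\frac1{|B|}\int_{\mathbb R^c}\max_p\int_{B\cap\mathcal C_p}\varphi(X-\theta)\,d\theta\,dX+\frac{|E_n|}{|B|}+\|\varphi_n-\varphi\|_1,$$
and the last two terms tend to zero.

In the first term, the maximum is at most $\psi(X)$ for $X\in B$, and at most $\int_B\varphi(X-\theta)\,d\theta$ for $X\notin B$. The second range contributes $\Pr\{\Theta+vZ\notin B\}$, where $\Theta$ is uniform on $B$. This is at most $c\,\mathrm E|vZ_1|/(2L)\le cv/(2L)$. Taking expectations and using bounded convergence finishes the proof. □

Common random numbers do not evade this bound. If one additive noise vector is shared by all points in a replication, the residuals still consist of at most $w$ independent vectors.

### 6.2. Attaining the Bound

**Theorem 2.** *Let Assumptions 1–3 hold, and fix $\theta\in\mathbb R^c$.*

*(i) If $w\tau^2/\sigma^2\to s\in(0,\infty)$, then LFL satisfies $\mathrm{PCS}_n(\theta)\to\Psi(s)$.*

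*(ii) If the functions $h_i$ are known exactly, then $O(\sigma^2\tau^{a-2})$ calls suffice for $\mathrm{PCS}_n(\theta)\to1$, where $a=1/(10d^2)$.*

*Proof of Theorem 2(i).* We condition on a realization of the coupling in which $\theta$ is regular.

*The cost of Steps 1 and 2.* Each stage of Step 1 simulates $O(\tau^{-2ad})$ points. Since $2ad=1/(5d)$ and $2ad+4a\le1/5$, Step 1 uses
$$O\big(\tau^{-1/(5d)}+\sigma^2\tau^{-9/5}\log^2n\big)$$
calls. Since $\sigma\ge1/n$, we have $\sigma^2\tau^{-2}\ge\tau^{-(d-c)/d}\ge\tau^{-1/d}$. So Steps 1 and 2 together use $O(\sigma^2\tau^{a-2})=o(w)$ calls. Consequently $v_n:=\sigma/(\tau\sqrt{w'})\to v$.

*Location.* We have $\rho_{J+1}=\tau^{2/5+a}\gg\sqrt\tau\gg1/n$. Hence the grid spacing at stage $j$ is of order $\rho_{j+2}$, and $\tau\theta=o(\rho_{J+1}^2)$.

A sample mean in Step 1 errs by more than $\rho_{J+1}^2$ with probability at most $2e^{-(\log^2n)/2}$. With probability tending to one, none does. On that event, the interpolants at stage $j$ are within $O(\rho_{j+2}^2)$ of $f_0,\dots,f_c$.

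Suppose that $z^*$ lies in one of the cubes interpolated at stage $j$. This holds for $j=0$ because $|z^*|<1$. For large $n$, the point $z^*$ then satisfies the interpolated constraints. Therefore $f_0(\hat z_{j+1})-f_0(z^*)$ and all $f_i(\hat z_{j+1})$ are at most $2\rho_{j+2}^2\log n$. By (3),
$$|\hat z_{j+1}-z^*|=O(\rho_{j+2}\sqrt{\log n})=o(\rho_{j+1}).$$
So $z^*$ also lies in an interpolated cube at the next stage. By induction, $z_0=z(x_0)$ satisfies
$$|z_0-z^*|=O(r\tau^a\sqrt{\log n}).\tag{6}$$
In particular, for large $n$ the cube $\mathcal Q$, viewed in $z$-coordinates, lies in $\mathbb B$ and contains the ball of radius $r/2$ about $z^*$. Since $r\gg\sqrt\tau$, its lattice points qualify as a set $\mathcal S_n$ in Lemma 3.

*Fit.* Let $F$ be one of $g,h_1,\dots,h_c$, viewed as a function of $z$. Let $\hat F$ be its fit, and let $T$ be its quadratic Taylor polynomial at $z^*$. On $\mathcal Q$ we have $F-T=O(r^3)=O(\tau^{6/5})$.

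Interpolation reproduces $T$, and the sampling errors in Step 2 are $O_p(\tau^{1-a/2})$. So $\hat F-T$ is $O_p(\tau^{1-a/2})$ at the $3^d$ nodes. By equivalence of norms on the space of interpolating polynomials, its gradient is $O_p(\tau^{1-a/2}/r)$ on $\mathcal Q$. The error $\Delta=\hat F-F$ therefore satisfies, uniformly on $\mathcal Q$,
$$|\Delta(z)-\Delta(z^*)|\le O_p(\tau^{1-a/2}/r)\,|z-z^*|+O(\tau^{6/5}).\tag{7}$$
By (6), the right side is $o_p(\tau)$ at $z=z_0$. By (3), it is $O_p(\tau^{11/10-a/2})\sqrt{N(p)}+O(\tau^{6/5})$ at $z=z_n(p)$.

Write $\Delta_h=\hat h-h$, and define
$$\tilde G_n=\frac{\hat g-\hat g(z^*)}{\tau},\qquad \tilde H_n=H_n+\frac{\Delta_h-\Delta_h(z_0)}{\tau}.$$
These functions satisfy (4) with $\beta_n\to0$ in probability. Every subsequence has a further subsequence along which the location event eventually holds and $\beta_n\to0$, almost surely. It suffices to identify the limit along such subsequences.

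*Selection.* Step 3 gives $\bar Y=h(x_0)+\sigma Z/\sqrt{w'}$, with $Z$ independent of the earlier steps. We use the same $Z$ for all $n$. Then $\tilde h=\tau(\tilde H_n-\theta+v_nZ)$, so the constraint in Step 4 reads
$$\tilde H_n\le\theta-v_nZ+v_nZ'.$$
Put $X=\theta-vZ$. For almost every $Z'$, Lemma 3 shows that the solution of this problem is eventually $p^*(X+vZ')_n$. So the probabilities compared in Step 4 converge in total variation to $\pi_X$.

We claim that $\pi_X$ has a unique maximizer for almost every $X$. Let $\mathcal C_p$ and $\mathcal C_{p'}$ be distinct cells of positive volume. The function $X\mapsto\pi_X(p)-\pi_X(p')$ is the Gaussian convolution of a nonzero, bounded, compactly supported function. It is analytic, and its Fourier transform is not identically zero. Its zero set is therefore null. There are countably many pairs of cells, which proves the claim.

Let $\hat p(X)$ be the maximizer, with ties broken by the least value of $G$. Almost surely, LFL eventually returns $\hat p(X)_n$, while $P_n(\theta)$ is uniquely solved by $p^*(\theta)_n$. Removing the conditioning and using translation invariance,
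$$\mathrm{PCS}_n(\theta)\to\Pr\{\hat p(\theta-vZ)=p^*(\theta)\}=\Pr\{\hat p(0)=p^*(vZ)\}=\Psi(s).\qquad\square$$

*Proof of Theorem 2(ii).* Run Steps 1 and 2, and return the feasible lattice point of $\mathcal Q$ that minimizes $\hat g$. The cost was bounded above. Correctness with probability tending to one follows from Lemma 3, with $\tilde G_n$ as above and $\tilde H_n=H_n$. □

Letting $L\to\infty$ in Theorem 1 shows that $\Psi(s)$ is the exact local minimax value. The two parts of Theorem 2 differ for a simple reason. Only differences of the objective matter, and a wide stencil estimates these cheaply, as (7) shows. A constraint must be compared with zero, and no stencil helps to estimate its level.

### 6.3. The Limit Function

Let $\nu_i$ be the expected number of changes of $p^*(\theta)$ as $\theta$ moves a unit distance parallel to the $i$th axis. Put $\nu=\nu_1+\dots+\nu_c$.

**Theorem 3.** *Under Assumptions 1 and 2, we have $0<\nu<\infty$ and $\lim_{s\to0}\Psi(s)=0$. Moreover,*
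$$1-\Psi(s)\le\nu\sqrt{\frac2{\pi s}}\quad\text{for all }s>0,\qquad 1-\Psi(s)\sim\nu\sqrt{\frac2{\pi s}}\quad\text{as }s\to\infty.$$

*Proof.* By Lemma 2(ii), $\psi(0)\le C(u(\mathcal L)/v)^c$, which tends to zero as $s\to0$. Bounded convergence gives $\Psi(s)\to0$. Cells are bounded, so $p^*$ changes along every line, and $\nu_i>0$.

*Finiteness of $\nu_i$.* Let $e_i$ be the $i$th unit vector. Divide a unit segment into equal pieces, and count the pieces whose endpoints have different solutions. Fatou's lemma and translation invariance give
$$\nu_i\le\limsup_{\epsilon\downarrow0}\epsilon^{-1}\Pr\{p^*(-\epsilon e_i)\ne p^*(0)\}=\limsup_{\epsilon\downarrow0}\epsilon^{-1}\Pr\{H_i(p^*(0))>-\epsilon\}.\tag{8}$$
Averaging over the uniform translation shows that $p^*(0)$ has a density on $\{H\le0\}$. Its value at $p$ is the probability that $p+\mathcal L_0$ misses the set $\{H\le0,\ G<G(p)\}$.

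Change variables to $t=-H(p)$ and $\zeta$. The Jacobian is one, and $G=\lambda\cdot t+Q(\zeta)$. The set to be missed thus has volume proportional to $G(p)^{(d+c)/2}$. By Fact 2, the density is at most $\min\{1,CG(p)^{-(d+c)/2}\}$.

Next use $G\ge\sum_{j\ne i}\lambda_jt_j+Q(\zeta)$. In the variables other than $t_i$, the region where this lower bound is at most $b$ has volume proportional to $b^{(d+c)/2-1}$. Integrating over $0\le t_i<\epsilon$ gives
$$\Pr\{H_i(p^*(0))>-\epsilon\}\le C\epsilon\int_0^\infty b^{(d+c)/2-2}\min\{1,b^{-(d+c)/2}\}\,db.$$
The integral converges because $d+c\ge3$. By (8), $\nu_i<\infty$.

*The upper bound.* Join $0$ to $vZ$ by segments parallel to the axes, and count the changes of $p^*$ along this path. This gives
$$1-\Psi(s)\le\Pr\{p^*(vZ)\ne p^*(0)\}\le\sum_i\nu_i\,\mathrm E|vZ_i|=\nu v\sqrt{2/\pi}.\tag{9}$$

*The asymptotic lower bound.* By translation invariance,
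$$1-\Psi(s)=\mathrm E\int_{[0,1]^c}(1-\psi(X))\,dX.$$
Fix $\mathcal L$, and subdivide the unit cube as in Lemma 2(iii). Call an interior face a *wall* if $p^*$ differs on its two sides. Let $A$ be the total $(c-1)$-dimensional volume of the walls; for $c=1$ this is their number. Fubini's theorem gives $\mathrm EA=\nu$.

If $X_0$ is in the relative interior of a wall normal to $e_i$, then
$$1-\psi(X_0+vbe_i)\to\Pr\{Z_1>|b|\}\qquad\text{as }v\to0.$$
Trim a small margin from each wall, and restrict $b$ to a bounded interval. The resulting slabs are disjoint for small $v$. Integrate over them, and then remove the trimming and the restriction. This yields
$$\liminf_{v\to0}\frac1v\int_{[0,1]^c}(1-\psi(X))\,dX\ge A\int_{\mathbb R}\Pr\{Z_1>|b|\}\,db=A\sqrt{2/\pi}.$$
Fatou's lemma completes the proof. □

Theorems 1 and 3 limit any improvement of the error bounds for cgR-SPLINE. If $w=o(\sigma^2n^{4d/(d+c)})$, the average success probability of every algorithm tends to zero, as $n\to\infty$ and then $L\to\infty$. At $s$ times the critical budget, the best limiting error is still of order $s^{-1/2}$ for large $s$. Exponential or sub-exponential error bounds for individual problems therefore cannot hold uniformly over these families at the critical scale.

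## 7. THE COST OF CONSTRAINT RELAXATION

cgR-SPLINE works with relaxed sample-path problems. Each replaces $g$ and $h_i$ by means of $m$ replications, and replaces the right side $0$ of each constraint by a positive tolerance.

**Theorem 4.** *Let Assumptions 1–3 hold. Suppose that all tolerances are at least $\epsilon$, where $\epsilon\to0$, $\epsilon/\tau\to\infty$ and $m\epsilon^2/\sigma^2\to\infty$. Then, with probability tending to one, the solution of $P_n(0)$ does not solve its relaxed sample-path problem.*

*Proof.* Let $\mathbf 1=(1,\dots,1)\in\mathbb R^c$ and $p_0=(\epsilon\mathbf 1/(2\tau),0)$. The law of $\mathcal L_n$ is translation invariant and converges to that of $\mathcal L$. So, for a large fixed $K$, the lattice $\mathcal L_n$ meets $p_0+\{N<K\}$ with limiting probability as close to one as we wish.

By (2), a lattice point in this set has
$$h_i=\epsilon/2+o(\epsilon),\qquad g=f_0(z^*)-\epsilon\,\lambda\cdot\mathbf 1/2+o(\epsilon).$$
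The solution of $P_n(0)$ is feasible, so it has $g\ge f_0(z^*)$. The sampling errors at both points are $o_p(\epsilon)$. With probability tending to one, the first point therefore satisfies the relaxed constraints and has the smaller sample objective. Finally, let $K\to\infty$. □

Condition C.1 of Nagaraj and Pasupathy uses tolerances of order $m^{-\delta}$, with $0<\delta<1/2$. For fixed $\sigma$, Theorem 4 then applies whenever $m\to\infty$ and
$$m=o\big(n^{2d/((d+c)\delta)}\big).$$
For every admissible $\delta$, this exponent exceeds the exponent $4d/(d+c)$ of the optimal *total* budget. It diverges as $\delta\to0$, which is the choice that their fixed-problem rates favor. Theorem 4 concerns the problems that cgR-SPLINE tries to solve; it does not describe the trajectory of its local solver.

At the critical scale, using no relaxation is optimal to first order. Suppose that Step 4 of LFL simply returns $x(0)$. The proof of Theorem 2 then gives the limiting error $\Pr\{p^*(vZ)\ne p^*(0)\}$. By (9) and Theorem 3, this is asymptotic to $1-\Psi(s)$ as $s\to\infty$. There is no conflict with the need for relaxation at an exactly binding solution, since such solutions have probability zero here.

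## 8. CONCLUDING REMARKS

On a fine lattice in random position, the solution of a smooth nondegenerate problem lies much closer to its active constraints than the lattice spacing suggests. That distance sets the simulation budget, and the random lattice program in (1) sets the best success probability. Three matters remain open.

(i) We have no rate of convergence in $n$, and no closed form for $\Psi$ or $\nu$. Either would help to calibrate budgets in practice.

(ii) Our results concern exact global solutions and homoscedastic Gaussian noise. We have not treated other output distributions, local solutions, or the computational cost of LFL.

(iii) It would be useful to know which deterministic positions obey the same law when only the constraint levels are random.

## Appendix. Proofs of Lemmas

*Proof of Lemma 1.* First use unscaled coordinates, $z=z^*+Uy+V\zeta\in\mathbb B$ and $p=(y,\zeta)$. Here $N(p)$ is bounded, so $|z-z^*|^2\le CN(p)$. The quantities $|y|^2$, $|y||\zeta|$ and $|z-z^*|^3$ are all $O(N^{3/2})$. Taylor's theorem gives
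$$f_0(z)-f_0(z^*)=G(p)+O(N^{3/2}),\qquad f_i(z)=H_i(p)+O(N^{3/2}).$$

The function $\max\{G,H_1,\dots,H_c\}$ is positive away from the origin. Indeed, if it is nonpositive, then $Q(\zeta)=G+\lambda\cdot H\le0$, so $\zeta=0$. Then $y\le0$ and $\lambda\cdot y\ge0$, which force $y=0$.

Both this function and $N$ are multiplied by $b$ under the map $(y,\zeta)\mapsto(by,\sqrt b\,\zeta)$. By compactness, the function is at least a positive multiple of $N$. So the same is true of $\max\{f_0-f_0(z^*),f_1,\dots,f_c\}$ near $z^*$.

Away from $z^*$, this last function is continuous and positive, by the uniqueness in Assumption 1. The bound thus extends to $\mathbb B$ with a smaller constant. Replacing $(y,\zeta)$ by $(\tau y,\sqrt\tau\zeta)$ gives (2) and (3). □

*Proof of Lemma 2.* For distinct $k,k'\in\mathbb Z^d$, the difference $G(M(k+\eta))-G(M(k'+\eta))$ is analytic on the connected manifold $SL_d(\mathbb R)\times\mathbb R^d$. It is not identically zero, because $k,k'$ can be mapped to any two distinct points and $G$ is not constant. Its zero set is therefore null, and $G$ is almost surely one-to-one on $\mathcal L$.

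Define
$$K(\theta,u)=\{p:H(p)\le\theta,\ G(p)+\lambda\cdot\theta\le u\}.$$
In the variables $t=\theta-H(p)$ and $\zeta$, this is the compact set $\{t\ge0,\ \lambda\cdot t+Q(\zeta)\le u\}$. It is the translate of $K(0,u)$ by $(\theta,0)$.

The set $K(0,u)$ is the image of $K(0,1)$ under $(y,\zeta)\mapsto(uy,\sqrt u\,\zeta)$, and $K(0,1)$ has nonempty interior. So $K(0,u)$ contains arbitrarily large balls as $u$ grows. Hence there is $u=u(\mathcal L)$ such that every $K(\theta,u)$ meets $\mathcal L$. Then $p^*(\theta)$ exists and lies in $K(\theta,u)$, which proves (i) and (ii).

As $\theta$ ranges over a bounded box, the sets $K(\theta,u)$ contain only finitely many lattice points in total. The solution depends only on which of these are feasible, which proves (iii).

Finally, translating $\mathcal L$ by $(\theta,0)$ adds $\theta$ to $H$ and a constant to $G$. It therefore translates all cells by $\theta$, and it preserves the law of $\mathcal L$. □

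*Proof of Lemma 3.* We have $\mathcal L_n=A_nR(\mathbb Z^d+\xi')$, where $\xi'=\xi-nR^{-1}z^*$ and
$$A_n=n^{-1}\operatorname{diag}(\tau^{-1}I_c,\ \tau^{-1/2}I_{d-c})\,[U\ V]^{-1}.$$
The shift $\xi'$ is uniform modulo $\mathbb Z^d$ and independent of $R$. The choice of $\tau$ gives $\det A_n=1$. Also, $\|A_n\|$ is of order $n^{(d-c)/(d+c)}$, which tends to infinity.

Fact 1, followed by averaging over the shift, shows that $\mathcal L_n$ converges in distribution to $\mathcal L$ in the space of translated lattices. Skorokhod's representation theorem gives the coupling. Fix a realization for which Lemma 2 holds.

By (2) and (4), we have $\tilde G_n(p_n)\to G(p)$ and $\tilde H_n(p_n)\to H(p)$ for each $p\in\mathcal L$. Since $\theta$ is regular, $p^*(\theta)_n$ is eventually feasible, and its objective value is bounded.

By (3) and (4), for large $n$,
$$\max\{\tilde G_n,\tilde H_{n,1},\dots,\tilde H_{n,c}\}\ge\gamma N/2-1\quad\text{on }\mathcal S_n.$$
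So all feasible points that are at least as good as $p^*(\theta)_n$ lie in a fixed bounded set. Since $M_n\to M$ and $\eta_n\to\eta$, they are of the form $p_n$ with $p$ in a fixed finite subset of $\mathcal L$.

Each such $p\ne p^*(\theta)$ either strictly violates a constraint of the limit problem or has $G(p)>G(p^*(\theta))$. Either strict inequality persists for all large $n$. This leaves $p^*(\theta)_n$ as the unique minimizer. □

## References

Athreya, J. S., G. A. Margulis. 2009. Logarithm laws for unipotent flows, I. *Journal of Modern Dynamics* **3** 359–378.

Bárány, I., D. G. Larman. 1998. The convex hull of the integer points in a large ball. *Mathematische Annalen* **312** 167–181.

Beier, R., B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* **35** 855–881.

Cheng, H., Y. Zheng, M. Molinaro, A. Basu. 2026. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

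Elkies, N. D., C. T. McMullen. 2004. Gaps in $\sqrt n$ mod 1 and ergodic theory. *Duke Mathematical Journal* **123** 95–139.

Eskin, A., C. McMullen. 1993. Mixing, counting, and equidistribution in Lie groups. *Duke Mathematical Journal* **71** 181–209.

Hunter, S. R., R. Pasupathy. 2013. Optimal sampling laws for stochastically constrained simulation optimization on finite sets. *INFORMS Journal on Computing* **25** 527–542.

Kleywegt, A. J., A. Shapiro, T. Homem-de-Mello. 2001. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization* **12** 479–502.

Marklof, J., A. Strömbergsson. 2010. The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. *Annals of Mathematics* **172** 1949–2033.

Nagaraj, K., R. Pasupathy. Stochastically constrained simulation optimization on integer-ordered spaces: The cgR-SPLINE algorithm. Manuscript.

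Polyak, B. T., A. B. Tsybakov. 1990. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission* **26** 126–133.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

Zhang, H., Z. Zheng, J. Lavaei. 2020. Stochastic localization methods for convex discrete optimization via simulation. arXiv:2012.02427.
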